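# A short proof of descent and convergence for the three-parameter family of conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the theorems of Dai and Yuan on their three-parameter family of nonlinear conjugate gradient methods. The hypotheses are theirs: Wolfe-type line searches, the stated restart and parameter conditions and, for convergence, a bounded level set and a Lipschitz gradient. Descent follows from a convexity observation, and all four convergence theorems follow from one inequality for a weighted squared norm of the search direction. One of the four needs a corrected coefficient in its hypothesis. We prove the corrected version, and show that the printed version is true when the restart constant is less than one and false otherwise.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient method for minimizing $f$ generates

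$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. We assume that $g_k\ne0$ for all $k$, set $\beta_1=0$, and write

$$f_k=f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad p_k=-g_k^Td_k .$$

Thus $d_k$ is a descent direction when $p_k>0$. For fixed $0<\delta<\sigma<1$, the *strong Wolfe conditions* are

$$f_k-f_{k+1}\ge\delta\alpha_kp_k, \tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma p_k. \tag{1.4}$$

The *Wolfe conditions* are (1.3) and the weaker requirement

$$d_k^Ty_k\ge(1-\sigma)p_k. \tag{1.5}$$

The method is said to *converge* if $\liminf_{k\to\infty}\|g_k\|=0$, where the norm is Euclidean.

Dai and Yuan [5] placed six classical choices of $\beta_k$ in a single family. They showed that, with Powell's restart criterion [12] and a sufficiently accurate strong Wolfe search, every member generates descent directions [5, Theorem 3.1]. Under further conditions they obtained four convergence results [5, Theorems 4.3, 4.4, 4.6 and 4.7]. These rest on earlier theorems that are not proved in [5], and which come from two different lines of analysis.

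The first line concerns methods of Fletcher–Reeves type; see Al-Baali [1], Hu and Storey [10], and Dai and Yuan [4, 6]. One unrolls a recurrence for $\|d_k\|^2$ and contradicts Zoutendijk's condition $\sum p_k^2/\|d_k\|^2<\infty$. Recently, Lucambio Pérez and Prudente [11, Theorem 4.3] extended this analysis to vector optimization by controlling the growth of $d_k$ through the decrease of the objective. Their argument assumes sufficient descent, and it also ends with Zoutendijk's series.

The second line concerns methods of Polak–Ribière–Polyak type and is due to Gilbert and Nocedal [7]. They show that the normalized directions change slowly, count the long steps in blocks of iterations, and estimate products of the $\beta_k$ block by block. Hager and Zhang [8] gave a shorter block argument based on the arithmetic–geometric mean inequality.

This paper replaces both lines by one argument. If the gradients stay away from zero, then for suitable constants $a$ and $\eta>0$ the positive quantity $E_k=(f_{k+1}+a)\|d_k\|^2$ eventually satisfies

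$$E_k+\eta\le\beta_k^2E_{k-1}.$$

This follows by completing a square. It rules out any bound $|\beta_k|\le\phi_k/\phi_{k-1}$ with $0<\phi_k=O(\sqrt k)$, so each convergence theorem reduces to naming a sequence $\phi_k$. For the Polak–Ribière–Polyak type the choice is

$$\phi_k=\exp\bigl(C\,x_k^Td_k/\|d_k\|\bigr).$$

No recurrence is unrolled, no blocks are formed, and no external convergence theorem is used.

Section 2 defines the family and corrects an identity of [5]. Section 3 proves descent and Section 4 proves convergence. Theorems 3.1, 4.3, 4.4, 4.6 and 4.7 carry the same numbers as in [5] and have at least their original strength, except that Theorem 4.4 incorporates the correction. Theorem 4.8 and Example 4.9 settle the uncorrected statement and are not needed for the other proofs. Section 5 contains some closing remarks.

## 2. The three-parameter family

Given $\lambda_k,\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$, the family takes

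$$\beta_k=N_k/D_k, \tag{2.1}$$

where

$$N_k=(1-\lambda_k)\|g_k\|^2+\lambda_kg_k^Ty_{k-1}=\|g_k\|^2-\lambda_kg_k^Tg_{k-1}, \tag{2.2}$$

$$D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}+\omega_kp_{k-1}. \tag{2.3}$$

The six extreme choices of the parameters give the classical formulae (see the survey [9]). We need two of them, those of Fletcher–Reeves and of Dai–Yuan:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Taking the inner product of (1.2) with $g_k$ gives

$$p_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}. \tag{2.4}$$

Since $d_{k-1}^Ty_{k-1}=g_k^Td_{k-1}+p_{k-1}$, it follows that for $k\ge3$

$$D_k=\|g_{k-1}\|^2+\mu_kg_k^Td_{k-1}-(\mu_k+\omega_k)\beta_{k-1}g_{k-1}^Td_{k-2}. \tag{2.5}$$

Formula (2.5) of [5] has $\omega_k$ in place of $\mu_k+\omega_k$. The slip passes into condition (4.12) of that paper, and it affects only Theorem 4.4 there.

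## 3. Restart criteria and descent

Fix $\xi>0$. We consider Powell's test

$$|g_k^Tg_{k-1}|\le\xi\|g_k\|^2 \tag{3.1}$$

and its variant

$$-\xi\|g_k\|^2\le g_k^Tg_{k-1}\le\|g_k\|^2. \tag{3.2}$$

A *restarted method of the family* is the iteration (1.1)–(1.2) in which $\beta_k$ is given by (2.1) when the chosen test holds, and $\beta_k=0$ when it fails. Either test implies $|N_k|\le(1+\xi)\|g_k\|^2$, and (3.2) also implies $N_k\ge0$. Put

$$\theta=(1+\xi)\sigma,\qquad r_k=p_k/\|g_k\|^2 .$$

The next proof is Al-Baali's induction [1], which is also the basis of the proof in [5]. We apply it to the three terms of (2.3) separately, so that the parameters never enter the calculation.

**Theorem 3.1.** *Consider a restarted method of the family, with test (3.1) or (3.2), whose steps satisfy (1.4). If $\theta\le\frac12$, then for all $k\ge1$*

$$0\le\frac{1-2\theta}{1-\theta}<r_k<\frac1{1-\theta} \tag{3.3}$$

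*and*

$$D_{k+1}>(1-\theta)p_k>0. \tag{3.4}$$

*Proof.* Relation (3.3) says that $|r_k-1|<\theta/(1-\theta)$. It holds whenever $\beta_k=0$, and in particular for $k=1$.

Assume it for some $k$. Then $p_k>0$, and each of the numbers $\|g_k\|^2$, $d_k^Ty_k$ and $p_k$ exceeds $(1-\theta)p_k$. For the first this is (3.3), and for the second it follows from (1.5) and $\sigma<\theta$. Since $D_{k+1}$ is a convex combination of these numbers, (3.4) holds. Unless $\beta_{k+1}=0$, relations (2.4) and (1.4) now give

$$|r_{k+1}-1|=\frac{|N_{k+1}|}{\|g_{k+1}\|^2}\cdot\frac{|g_{k+1}^Td_k|}{D_{k+1}}\le\frac{(1+\xi)\sigma p_k}{D_{k+1}}<\frac\theta{1-\theta}.\qquad\square$$

## 4. Global convergence

Throughout this section we make the assumption used in [5].

**Assumption 4.1.** The set $\mathcal L=\{x:f(x)\le f_1\}$ is bounded, and $g$ is Lipschitz continuous with constant $L>0$ on a neighborhood of $\mathcal L$.

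Then $\mathcal L$ is compact, so on $\mathcal L$ the function $f$ is bounded below and $\|g\|\le\bar\gamma$ for some $\bar\gamma$. A descent method satisfying (1.3) stays in $\mathcal L$. If it fails to converge, there is a constant $\gamma>0$ with

$$\gamma\le\|g_k\|\le\bar\gamma\qquad\text{for all }k. \tag{4.1}$$

Each convergence proof below supposes (4.1) and reaches a contradiction. Part (iii) of the following lemma is the criterion of [5, Lemma 4.2], which goes back to [6]. The simplification lies in its proof.

**Lemma 4.2.** *Let (1.1)–(1.2), with arbitrary $\beta_k$, generate descent directions and steps satisfying the Wolfe conditions. If Assumption 4.1 and (4.1) hold, then:*

(i) *$p_k/\|d_k\|\to0$;*

(ii) *$\beta_k\ne0$ for all large $k$;*

(iii) *if $\phi_k>0$ and $|\beta_k|\le\phi_k/\phi_{k-1}$ for all large $k$, then the series $\sum\phi_k^{-2}$, taken over those $k$, converges. In particular, $\phi_k$ is not $O(\sqrt k)$.*

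*Proof.* We start from the usual estimate of Wolfe [13] and Zoutendijk [14]. By (1.5), $(1-\sigma)p_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Hence (1.3) gives

$$(f_k-f_{k+1})\|d_k\|^2\ge\kappa p_k^2,\qquad \kappa=\delta(1-\sigma)/L. \tag{4.2}$$

Since $f_k$ decreases to a finite limit $f_*$, this proves (i).

Define the positive numbers

$$w_k=f_k-f_*+\tfrac12\kappa\gamma^2,\qquad E_k=w_{k+1}\|d_k\|^2 .$$

From $\beta_kd_{k-1}=d_k+g_k$ and (4.2),

$$\begin{aligned}
\beta_k^2E_{k-1}-E_k&=w_k\|d_k+g_k\|^2-w_{k+1}\|d_k\|^2\\
&=(f_k-f_{k+1})\|d_k\|^2-2w_kp_k+w_k\|g_k\|^2\\
&\ge\kappa p_k^2-2w_kp_k+w_k\gamma^2\\
&\ge w_k\gamma^2-w_k^2/\kappa .
\end{aligned}$$

The last expression tends to $\kappa\gamma^4/4$. So, with $\eta=\kappa\gamma^4/8$,

$$E_k+\eta\le\beta_k^2E_{k-1}\qquad\text{for all large }k. \tag{4.3}$$

This proves (ii). Under the hypothesis of (iii), division by $\phi_k^2$ gives

$$\frac\eta{\phi_k^2}\le\frac{E_{k-1}}{\phi_{k-1}^2}-\frac{E_k}{\phi_k^2},$$

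and the right side telescopes. $\square$

By (ii), such a method converges if $\beta_k=0$ infinitely often. Otherwise we follow [5] and form products of the $\beta_k$ starting after the last zero.

**Theorem 4.3.** *Under Assumption 4.1, consider a restarted method of the family with test (3.1), the strong Wolfe conditions and $\theta\le\frac12$. Put $l_k=|\beta_k/\beta_k^{FR}|$. If there is a last index $m$ with $\beta_m=0$, assume that for some $\tau>0$*

$$\prod_{j=m+1}^kl_j\le\tau\sqrt k\qquad\text{for all }k>m. \tag{4.4}$$

*Then the method converges.*

*Proof.* Suppose (4.1). Theorem 3.1 gives descent, so Lemma 4.2 applies, and $m$ exists by (ii). The positive numbers $\phi_k=\|g_k\|^2\prod_{j=m+1}^kl_j$ satisfy $|\beta_k|=\phi_k/\phi_{k-1}$ and $\phi_k\le\tau\bar\gamma^2\sqrt k$ for large $k$. This contradicts (iii). $\square$

In the next theorem, (4.6) is condition (4.12) of [5] with the coefficient corrected according to (2.5). It expresses the inequality $D_k\ge N_{k-1}$, which is what the proof in [5] uses.

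**Theorem 4.4.** *Under Assumption 4.1, consider a restarted method of the family with test (3.1), the strong Wolfe conditions and $\theta\le\frac12$. Assume that, for all large $k$,*

$$0\le\lambda_kg_k^Tg_{k-1}\le\|g_k\|^2, \tag{4.5}$$

$$\mu_kg_k^Td_{k-1}-(\mu_k+\omega_k)\beta_{k-1}g_{k-1}^Td_{k-2}\ge-\lambda_{k-1}g_{k-1}^Tg_{k-2}. \tag{4.6}$$

*Then the method converges.*

*Proof.* Suppose (4.1). By Theorem 3.1 and Lemma 4.2(ii), $\beta_k=N_k/D_k\ne0$ for large $k$. The hypotheses then give $0<N_k\le\bar\gamma^2$ and $D_k\ge N_{k-1}$. Hence $0<\beta_k\le N_k/N_{k-1}$, and $\phi_k=N_k$ contradicts Lemma 4.2(iii). $\square$

We turn to methods for which a short step makes $\beta_k$ small. Gilbert and Nocedal [7] observed that the normalized directions change slowly when $\beta_k\ge0$ and $\|d_k\|$ is large. We use their observation to write the step lengths, up to a vanishing error, as the increments of a bounded sequence.

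**Lemma 4.5.** *In (1.1)–(1.2), suppose that $x_k$ and $g_k$ are bounded, $d_k\neq0$, $\beta_k\ge0$ and $\|d_k\|\to\infty$. Then the bounded sequence $h_k=x_k^Td_k/\|d_k\|$ satisfies*

$$\|s_{k-1}\|=h_k-h_{k-1}+o(1). \tag{4.7}$$

*Proof.* Let $u_k=d_k/\|d_k\|$. Since $\beta_k\ge0$, we have $d_k+g_k=\|d_k+g_k\|\,u_{k-1}$, that is,

$$\|d_k\|(u_k-u_{k-1})=-g_k+\bigl(\|d_k+g_k\|-\|d_k\|\bigr)u_{k-1}.$$

The right side has norm at most $2\|g_k\|$, so $u_k-u_{k-1}\to0$. Finally,

$$\|s_{k-1}\|=u_{k-1}^T(x_k-x_{k-1})=h_k-h_{k-1}-(u_k-u_{k-1})^Tx_k.\qquad\square$$

**Theorem 4.6.** *Under Assumption 4.1, consider a restarted method of the family with test (3.2), the strong Wolfe conditions and $\theta<\frac12$. Assume that $\lambda_k\ge1-c_1\|s_{k-1}\|$ for some constant $c_1>0$ and all $k\ge2$. Then the method converges.*

*Proof.* Suppose (4.1). By Theorem 3.1, $p_k$ and $D_k$ are bounded below by a positive constant. Hence $\|d_k\|\to\infty$ by Lemma 4.2(i). Whenever (3.2) holds, (2.2) gives

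$$0\le N_k\le(c_1\bar\gamma^2+L\bar\gamma)\|s_{k-1}\|.$$

So $0\le\beta_k\le C\|s_{k-1}\|$ for some $C>0$ and all $k\ge2$. By the inequality $t\le e^{t-1}$ and (4.7),

$$\beta_k\le e^{C\|s_{k-1}\|-1}\le e^{Ch_k}/e^{Ch_{k-1}}\qquad\text{for all large }k.$$

The bounded sequence $\phi_k=e^{Ch_k}$ contradicts Lemma 4.2(iii). $\square$

The same argument proves the general theorem of Gilbert and Nocedal quoted as Lemma 4.5 in [5]. That theorem assumes $\beta_k\ge0$, the Wolfe conditions, sufficient descent $p_k\ge c\|g_k\|^2$ with $c>0$, and Property (\*). This property provides $b>1$ and $\ell>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ when $\|s_{k-1}\|\le\ell$. Therefore $\beta_k\le\frac12e^{C\|s_{k-1}\|}$ with $C=\ell^{-1}\log(2b)$, and $\phi_k=e^{Ch_k}$ works again.

The last theorem of [5] needs neither a restart test nor (1.4). The descent argument below is that of [4].

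**Theorem 4.7.** *Under Assumption 4.1, consider (1.1)–(1.2) with (2.1), where $\lambda_k,\mu_k,\omega_k$ minimize $|N_k/D_k|$ over their admissible range. If the steps satisfy the Wolfe conditions, then every $d_k$ is a descent direction and the method converges.*

*Proof.* We have $p_1>0$. If $p_{k-1}>0$, then $D_k>0$ for all admissible parameters, by (1.5). The numerator is continuous in $\lambda_k$ and positive at $\lambda_k=0$, so it takes the value zero if it takes a negative value. Minimality therefore gives

$$0\le\beta_k\le\min\{\beta_k^{FR},\beta_k^{DY}\}.$$

If $\beta_k=0$, then $p_k=\|g_k\|^2>0$. Otherwise (2.4) gives

$$p_k=\bigl(\|g_k\|^2-\beta_kd_{k-1}^Ty_{k-1}\bigr)+\beta_kp_{k-1}>0.$$

This proves descent. Under (4.1), the sequence $\phi_k=\|g_k\|^2$ would contradict Lemma 4.2(iii). $\square$

It remains to decide Theorem 4.4 as printed in [5], with $\omega_k$ in place of $\mu_k+\omega_k$ in (4.6). For $\xi<1$ it is true, because no condition on the parameters is then needed. The next theorem is close in spirit to Powell's observation that his test prevents convergence to a nonstationary point [12], and to the analysis of the Beale–Powell algorithm in [3]. The two-step estimate in its proof comes from [2].

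**Theorem 4.8.** *Under Assumption 4.1, every restarted method of the family with test (3.1), the strong Wolfe conditions, $\theta\le\frac12$ and $\xi<1$ converges.*

*Proof.* Suppose (4.1). Theorem 3.1 and $\xi<1$ give descent and $\beta_k\ge0$. By Lemma 4.2(i), $q_k=p_k/\|d_k\|\to0$. From (2.4), (1.4) and $\beta_k\|d_{k-1}\|=\|d_k+g_k\|$,

$$\gamma^2\le p_k+\sigma\beta_kp_{k-1}\le(q_k+q_{k-1})(\|d_k\|+\bar\gamma).$$

Hence $\|d_k\|\to\infty$. By Lemma 4.2(ii), test (3.1) holds for large $k$, and then

$$L\|s_{k-1}\|\,\|g_k\|\ge g_k^Ty_{k-1}\ge(1-\xi)\|g_k\|^2.$$

The step lengths are thus bounded away from zero. By (4.7) the bounded sequence $h_k$ tends to infinity, a contradiction. $\square$

For $\xi\ge1$, both Theorem 4.8 and the printed form of Theorem 4.4 fail.

**Example 4.9.** Let $\xi\ge1$ and $\theta\le\frac12$, so that $\delta<\sigma\le\frac14$. In $\mathbb R^2$ take $x_1=(1,2)^T$ and

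$$f(x)=\tfrac12\|x\|^2-\chi(x)\,v^T(x-x_1),\qquad v=(1,1)^T,$$

where $\chi$ is smooth, equals $1$ near $x_1$, and vanishes for $\|x-x_1\|\ge1$. Assumption 4.1 holds, $g_1=(0,1)^T$, and $f(x)=\frac12\|x\|^2$ near the closed unit disc. Choose

$$\lambda_k=\omega_k=0,\qquad(\mu_k,t_k)=\begin{cases}(1,0),&k\text{ even},\\(0,\sigma),&k\text{ odd},\end{cases}$$

with $\alpha_1=2$ and $\alpha_k=(1+t_{k+1})p_k/\|d_k\|^2$ for $k\ge2$.

The first step satisfies (1.3) and (1.4), and causes no restart. It gives $x_2=g_2=(1,0)^T$ and $d_2=(-1,-1)^T$. We claim that, for $k\ge2$,

$$0<\|x_k\|\le1,\qquad r_k=1-t_k,\qquad a_k:=\frac{|\det(x_k,d_k)|}{\|x_k\|^2}=(1-\sigma)^{1-\lfloor k/2\rfloor}. \tag{4.8}$$

This is true for $k=2$. Assume it for $k$, write $t=t_{k+1}$, and put

$$z_k=\frac{p_k^2}{\|x_k\|^2\|d_k\|^2}=\frac{r_k^2}{r_k^2+a_k^2}\le\frac1{1+a_k^2}\le\frac12 .$$

Expanding $x_{k+1}=x_k+\alpha_kd_k$ gives

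$$\|x_{k+1}\|^2=\bigl(1-(1-t^2)z_k\bigr)\|x_k\|^2,\qquad x_{k+1}^Tx_k=\bigl(1-(1+t)z_k\bigr)\|x_k\|^2 .$$

Hence $0<\|x_{k+1}\|\le1$ and $0\le g_{k+1}^Tg_k\le\|g_{k+1}\|^2$, so no restart occurs. Moreover,

$$g_{k+1}^Td_k=tp_k,\qquad f_k-f_{k+1}=\tfrac12(1-t)\alpha_kp_k,$$

so the strong Wolfe conditions hold.

If $k+1$ is odd, then $D_{k+1}=\|g_k\|^2=p_k$, and (2.4) gives $r_{k+1}=1-\sigma$. If $k+1$ is even, then $D_{k+1}=p_k=(1-\sigma)\|g_k\|^2$ and $r_{k+1}=1$. In both cases $\det(x_{k+1},d_{k+1})=\beta_{k+1}\det(x_k,d_k)$, so $a_{k+1}=a_k\|g_k\|^2/D_{k+1}$. This proves (4.8).

Since $a_k$ grows geometrically, $\sum z_k<\infty$, and

$$\|g_k\|^2\ge\prod_{j\ge2}(1-z_j)>0\qquad(k\ge2).$$

So the method does not converge. Yet (4.5) holds, and the printed form of (4.6) reads $0\ge0$, because $\lambda_k=\omega_k=0$ and $\mu_kg_k^Td_{k-1}=0$ for every $k\ge2$.

## 5. Conclusions and remarks

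The descent theorem uses only the fact that $D_k$ is a convex combination of three numbers with a common lower bound. The four convergence theorems of [5], with one coefficient corrected, follow from the single inequality (4.3) through these choices:

| Theorem | $\phi_k$ | Growth under (4.1) |
|---|---|---|
| 4.3 | $\Vert g_k\Vert^2\prod_{j=m+1}^k l_j$ | $O(\sqrt k)$ |
| 4.4 | $N_k$ | bounded |
| 4.6 | $\exp(Cx_k^Td_k/\Vert d_k\Vert)$ | bounded |
| 4.7 | $\Vert g_k\Vert^2$ | bounded |

The comparison with ratios $\phi_k/\phi_{k-1}$ is due to Dai and Yuan [5, 6], and the slow change of direction to Gilbert and Nocedal [7]. What shortens the analysis is the weight in $E_k$, which absorbs the cross term in $\|d_k+g_k\|^2$, together with identity (4.7), which brings the Polak–Ribière–Polyak type under the same lemma as the Fletcher–Reeves type.

Under Assumption 4.1, the strong Wolfe conditions and $(1+\xi)\sigma\le\frac12$, Powell's test (3.1) guarantees convergence of the whole family exactly when $\xi<1$. In particular, the extra parameter conditions of Theorems 4.3 and 4.4 are unnecessary for the values $\xi=0.2$ and $\sigma=0.1$ mentioned in [5].
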